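\documentclass[a4paper,leqno]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\supp}{\operatorname{supp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Divergence sets of conjugate gradients]{Divergence sets of the conjugate gradient method for the Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study at which points the conjugate gradient iterates converge for the problem $Af=g$, where $A=-\Delta+\kappa$ on $L^2(\R^d)$, $\kappa\geqslant0$, and $f$ lies in the space $H^\infty$ of functions that belong to all Sobolev spaces. Let $d\geqslant2$. If the iterates converge to $f$ in $L^2$, they converge to $f$ pointwise outside a set of Hausdorff dimension at most $d-2$. This is sharp, and convergence quasi-everywhere is false: for Baire-generic $f\in H^\infty$ the iterates converge in $H^1$ and yet are unbounded on a set that has full capacity in every open set. For the variant that minimises $\|A^{\xi/2}(f-f^{[N]})\|$, $0<\xi\leqslant d/2$, the critical dimension is $d-2\xi$. Moreover, for every $d\geqslant1$ and $\xi\geqslant0$ and for generic $f$, the functions $A^{\xi/2}(f-f^{[N]})$, whose norms decrease to zero, are unbounded in $N$ at every point of $\R^d$.
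\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The subject of this work is the \emph{pointwise} behaviour of the conjugate gradient method, when it is applied directly to a differential operator.

Let $A$ be a non-negative self-adjoint operator on a Hilbert space, and consider the inverse linear problem
\begin{equation}\label{eq:problem}
 Af\,=\,g\,.
\end{equation}
Given $\xi\geqslant0$ and the initial guess zero, the $N$-th \emph{$\xi$-iterate} $f^{[N]}$ minimises the quantity $\|A^{\xi/2}(f-h)\|$ over $h\in\mathrm{span}\{g,Ag,\dots,A^{N-1}g\}$. The choice $\xi=1$ gives the conjugate gradient method (CG) of Hestenes and Stiefel \cite{HS}, and $\xi=2$ gives the minimal residual method.

For bounded $A$, convergence in norm was established in full generality by Nemirovskiy and Polyak \cite{NP}. Caruso and Michelangeli \cite{CM} (see also \cite{CMbook}) extended it to unbounded $A$: for analytic or quasi-analytic data, $\|A^{\sigma/2}(f-f^{[N]})\|\to0$ whenever $0\leqslant\sigma\leqslant\xi$. More recently, Hucker, Rei{\ss} and Stark \cite{HRS} compared the whole CG path with the gradient flow, again in norm.

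The model case in \cite{CM} is the Laplacian on $L^2(\R^d)$. There the solution and all iterates are smooth functions, so that $f^{[N]}(x)$ makes sense at every single point. In \cite[Remark 2.8]{CM} convergence almost everywhere is stated as a consequence of convergence in Sobolev norms, although the latter only yields it along a subsequence. This leads to our question: \emph{how large can the set of points be at which the iterates fail to converge?}

For stable linear methods there is nothing to ask. If the functions $F_N$ are uniformly bounded and tend to zero on $(0,+\infty)$, then $F_N(-\Delta)f\to0$ uniformly as soon as $\widehat f\in L^1$. Accordingly, the literature on pointwise convergence deals with rough data. We mention the Rademacher--Menshov theory \cite{KS}, its version for spectral sums \cite{CDY}, and the study of divergence sets of dispersive equations \cite{BBCR}. The prototype of a result on exceptional sets is Beurling's theorem \cite{Beurling,Carleson}: the Fourier series of a function of finite energy converges outside a set of capacity zero. Since CG decreases the energy of the error at every step, one may expect the same of it. We know of no earlier study of the divergence sets of CG.

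In the present work we show that this expectation gives the right dimension and the wrong capacity. Let $A=-\Delta+\kappa$ on $L^2(\R^d)$, let $f$ belong to all Sobolev spaces, and put $\alpha=\xi-\sigma$.
\begin{itemize}
\item If $0<\alpha\leqslant d/2$ and the functions $A^{\sigma/2}(f-f^{[N]})$ vanish in norm, then they vanish pointwise outside a set of dimension at most $d-2\alpha$.
\item In the same range of $\alpha$, for generic $f$ they vanish in norm and are unbounded on a set that has \emph{full} $H^\alpha$-capacity in every open set.
\item If $\alpha=0$, for generic $f$ they vanish in norm and are unbounded at \emph{every} point.
\end{itemize}

The divergence is caused by the non-linear dependence of the method on the datum. A perturbation that is tiny in a high Sobolev norm can be amplified by the algorithm, at one prescribed step, until it carries a quarter of the energy lost in that step. It is later removed again, and the old iterates reappear with new indices. The same energy can therefore be used any number of times, at higher and higher frequencies. On the other hand, a maximal inequality shows that on a single dyadic frequency band it can be used only a bounded number of times.

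\bigskip

Section \ref{sec:setup} fixes the notation and contains the statements. Section \ref{sec:technical} collects the facts on minimal polynomials and the two explicit constructions that we need. The theorems are proved in Section \ref{sec:proofs}, which ends with some remarks on their scope.

\section{Set-up and main results}\label{sec:setup}

Throughout, $d\geqslant1$, $\kappa\geqslant0$, and
\[
 A\,=\,-\Delta+\kappa\,,\qquad \mathcal D(A)\,=\,H^2(\R^d)\,.
\]
We write $\|\cdot\|$ for the norm of $L^2(\R^d)$, and $\|\eta\|_{-\beta}:=\|(1-\Delta)^{-\beta/2}\eta\|$. The real $A$-smooth vectors form the Fr\'echet space $H^\infty:=\bigcap_mH^m(\R^d;\R)$. A property holds for \emph{generic} $f$ if it holds on a dense $G_\delta$ subset of $H^\infty$.

For $f\in H^\infty\setminus\{0\}$ and $g=Af$, let $f^{[N]}$ be the $\xi$-iterates with $f^{[0]}=0$. Any other initial guess in $H^\infty$ is reduced to this one by subtracting it from $f$. We fix $0\leqslant\sigma\leqslant\xi$ and set
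\begin{equation}\label{eq:UN}
 \alpha\,:=\,\xi-\sigma\,,\qquad U_N^f\,:=\,A^{\sigma/2}(f-f^{[N]})\,.
\end{equation}
Thus $\|U_N^f\|^2$ is the indicator $\rho_\sigma(f^{[N]})$ of \cite{CM}. We shall use \cite[Corollary 2.5]{CM} in the following form: if $f$ is \emph{quasi-analytic}, meaning that $\sum_n\|A^nf\|^{-1/n}=+\infty$, then $\|U_N^f\|\to0$ for all $0\leqslant\sigma\leqslant\xi$.

Each $U_N^f$ belongs to $H^\infty$, and we always take its continuous representative. The sets we are interested in are
\[
 D(f):=\{x\,|\,U_N^f(x)\not\to0\}\,,\qquad D_\infty(f):=\{x\,|\,\sup\nolimits_N|U_N^f(x)|=+\infty\}\subset D(f)\,.
\]

We measure them in two ways. One is the Hausdorff measure $\Lambda^h$ with gauge $h$. The other is the capacity
\begin{equation}\label{eq:cap}
 \Capa_\beta(S)\,:=\,\sup_\eta\frac{\eta(\R^d)^2}{\|\eta\|_{-\beta}^2}\,,\qquad\beta>0\,,
\end{equation}
where $\eta$ runs over the non-zero finite positive measures with compact support in the Borel set $S$. This is the Bessel capacity $C_{\beta,2}$ of \cite[Chapter 2]{AH}. For $d\geqslant2$, the sets with $\Capa_1(S)=0$ are the polar sets of classical potential theory. If $\beta\leqslant d/2$ and $\Capa_\beta(S)>0$, then $S$ has Hausdorff dimension at least $d-2\beta$ \cite[Section 5.1]{AH}.

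The first result bounds the divergence set from above.

\begin{theorem}\label{thm:upper}
Let $0\leqslant\sigma<\xi$, and let $f\in H^\infty\setminus\{0\}$ be such that $\|U_N^f\|\to0$. If $\alpha>d/2$, then $U_N^f\to0$ uniformly. If $\alpha\leqslant d/2$, then
\begin{itemize}
\item[(i)] $\Capa_\beta(D(f))=0$ for every $0<\beta<\alpha$;
\item[(ii)] $\Lambda^h(D(f))=0$ for $h(r)=r^{d-2\alpha}(\log\frac1r)^{-2-\varepsilon}$ and every $\varepsilon>0$.
\end{itemize}
In particular, in this case $D(f)$ has Hausdorff dimension at most $d-2\alpha$.
\end{theorem}

Our main result is that (i) fails at $\beta=\alpha$, and in the strongest possible way.

\begin{theorem}\label{thm:capacity}
Let $0\leqslant\sigma<\xi$ with $\alpha\leqslant d/2$. A generic $f\in H^\infty$ is quasi-analytic and satisfies
\begin{equation}\label{eq:full}
 \Capa_\alpha\big(D_\infty(f)\cap G\big)\,=\,\Capa_\alpha(G)\qquad\text{for every open }G\subset\R^d\,.
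\end{equation}
\end{theorem}

At the level at which the algorithm minimises, no point of convergence need remain.

\begin{theorem}\label{thm:everywhere}
Let $\sigma=\xi\geqslant0$. A generic $f\in H^\infty$ is quasi-analytic and satisfies $D_\infty(f)=\R^d$.
\end{theorem}

For the conjugate gradient method proper, the first two theorems read as follows.

\begin{corollary}\label{cor:CG}
Let $d\geqslant2$ and $\xi=1$. For every quasi-analytic $f\in H^\infty\setminus\{0\}$ one has $f^{[N]}(x)\to f(x)$ outside a set of dimension at most $d-2$. For generic $f\in H^\infty$ one has $f^{[N]}\to f$ in $H^1(\R^d)$, and yet in every ball the points with $\sup_N|f^{[N]}(x)|=+\infty$ form a non-polar set of dimension exactly $d-2$.
\end{corollary}

\begin{remark}
For $\xi=2$, Theorem \ref{thm:everywhere} says that the residuals $g-Af^{[N]}$ of the minimal residual method are generically unbounded at every point, while their norms decrease to zero. For $\xi=0$ the iterates are the \emph{best} $L^2$-approximations to $f$ from the Krylov subspaces, and they generically diverge everywhere. By Theorem \ref{thm:upper}, any $\xi>0$ restores convergence almost everywhere.
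\end{remark}

\begin{remark}
These results settle the pointwise statement in \cite[Remark 2.8]{CM}, which concerns $\kappa=1$ and $\sigma=0$. It is true for $\xi>0$ whenever the iterates converge to $f$ in $L^2$. For $\xi=0$ it is false for quasi-analytic data, and it is true for analytic data (Remark \ref{rem:analytic}).
\end{remark}

\section{Intermediate technical facts}\label{sec:technical}

Let $\PP_N$ be the space of real polynomials of degree at most $N$, and let $\PP_N^{(1)}:=\{p\in\PP_N\,|\,p(0)=1\}$. Consider a positive measure $\omega$ on $[0,+\infty)$ with finite moments and infinite support. Its \emph{minimal polynomials} and \emph{energies} are
\[
 s_N\,:=\,\operatorname*{arg\,min}_{p\in\PP_N^{(1)}}\int p^2\,\ud\omega\,,\qquad E_N\,:=\,\int s_N^2\,\ud\omega\,.
\]
Minimality means that $s_N$ is $\omega$-orthogonal to $\lambda\PP_{N-1}$. Hence
\begin{align}
 \int s_N\,p\,\ud\omega\,&=\,E_N\,p(0)&&(p\in\PP_N)\,,\label{eq:repr}\\
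 \int(p-s_N)^2\,\ud\omega\,&=\,\int p^2\,\ud\omega-E_N&&(p\in\PP_N^{(1)})\,.\label{eq:pyth}
\end{align}
The $s_N$ are orthogonal polynomials for the measure $\lambda\,\ud\omega$. Thus $s_N$ has $N$ simple positive zeroes \cite[Theorem 3.3.1]{Szego}, and $(E_N)$ is strictly decreasing. An open interval that $\omega$ does not charge contains at most one of these zeroes. Indeed, if it contained $y$ and $y'$, then the integral of $\lambda s_N^2/((\lambda-y)(\lambda-y'))$ would be both zero and positive.

We denote by $\mu_h$ the scalar spectral measure of $A$ in the vector $h$. For $f\in H^\infty\setminus\{0\}$ the measure $\ud\omega_f:=\lambda^\xi\,\ud\mu_f$ is absolutely continuous, so its support is infinite. If $s_N^f$ and $E_N^f$ are its minimal polynomials and energies, then \cite[Proposition 3.3]{CM}
\begin{equation}\label{eq:poly}
 U_N^f\,=\,s_N^f(A)\,A^{\sigma/2}f\,.
\end{equation}

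One elementary fact is used repeatedly. If quadratic forms on a finite-dimensional space converge to a positive definite one, then their minimisers and minima on a fixed affine subspace converge too.

Let $\cB$ be the set of non-zero $f\in H^\infty$ whose Fourier transform has compact support. It is dense in $H^\infty$. For $M>0$ define the open set
\[
 O_M(f)\,:=\,\{x\,|\,\sup\nolimits_N|U_N^f(x)|>M\}\,,
\]
so that $D_\infty(f)=\bigcap_{M\in\N}O_M(f)$.

\begin{lemma}\label{lem:soft}
For every $M>0$ and every compact $K\subset\R^d$, the set of $f\in H^\infty\setminus\{0\}$ with $K\subset O_M(f)$ is open. Moreover, a generic $f\in H^\infty$ is quasi-analytic.
\end{lemma}

\begin{proof}
The moments of $\omega_f$ are continuous in $f$. Hence so are the coefficients of $s_N^f$, and so is $f\mapsto U_N^f\in L^\infty$. If $K\subset O_M(f)$, compactness gives $N_0$ with $\min_K\max_{N\leqslant N_0}|U_N^f|>M$, and this persists near $f$. For the second claim, the set of $f\neq0$ with $\sum_n\|A^nf\|^{-1/n}>M$ is open and contains $\cB$, for every $M$.
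\end{proof}

The next proposition is the basis of Theorem \ref{thm:upper}. Its proof starts from the identities of \cite{HS}. The partition in it follows the rule `mass times length equals inverse eigenvalue', familiar from the theory of strings \cite{KK}.

\begin{proposition}\label{prop:band}
Let $L>0$, and let $\mathcal T$ be a linear contraction from $L^2((L,4L],\omega)$ to some space $L^2(X)$. Then
\[
 \big\|\sup\nolimits_{N\geqslant0}|\mathcal Ts_N|\big\|_{L^2(X)}\,\leqslant\,5\,E_0^{1/2}\,.
\]
\end{proposition}

\begin{proof}
Write $\|p\|_\omega$ for the norm in $L^2(\omega)$ and $\|p\|_*$ for the norm in $L^2((L,4L],\omega)$. Put
\[
 e_k:=E_k-E_{k+1}\,,\qquad r_k:=\Big(\int\lambda s_k^2\,\ud\omega\Big)^{-1}.
\]
Expand the polynomial $(s_k-s_{k+1})/\lambda$ in $s_0,\dots,s_k$, which are orthogonal for $\lambda\,\ud\omega$. By \eqref{eq:repr} the result is
\begin{equation}\label{eq:step}
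 s_k-s_{k+1}\,=\,e_k\phi_k\,,\qquad\phi_k\,:=\,\lambda\sum_{i\leqslant k}r_is_i\,.
\end{equation}

For a finite interval $I$ of integers let $e(I):=\sum_{k\in I}e_k$ and $r(I):=\sum_{k\in I}r_k$. We split $\N_0$ into consecutive intervals. An interval $I$ that starts at $a$ ends at the first $b\geqslant a$ such that $e([a,b])\,r([a,b])\geqslant1/L$. If there is no such $b$, it is the last interval, and we set $b:=\infty$ and $e(I):=E_a$. Then $\sum_Ie(I)\leqslant E_0$.

We claim that on each of these intervals
\begin{equation}\label{eq:twobounds}
 \|s_a\|_*\,\leqslant\,2\,e(I)^{1/2}\,,\qquad\sum_{a\leqslant k<b}\|s_k-s_{k+1}\|_*\,\leqslant\,3\,e(I)^{1/2}\,.
\end{equation}
The first bound is obvious if $b=\infty$. Otherwise let $\bar s:=r(I)^{-1}\sum_{k\in I}r_ks_k$. Orthogonality gives
\[
 \|\bar s\|_*^2\,\leqslant\,\frac1L\int\lambda\bar s^2\,\ud\omega\,=\,\frac1{L\,r(I)}\,\leqslant\,e(I)\,.
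\]
Also $\|s_a-\bar s\|_\omega^2\leqslant e(I)$, by \eqref{eq:pyth} and convexity. The first bound follows.

For the second, take $I'=[a,b']$ with $a\leqslant b'<b$, so that $e(I')r(I')<1/L$. For $k<k'$ in $I'$,
\[
 \|\phi_{k'}-\phi_k\|_*^2\,\leqslant\,4L\int\lambda\Big(\sum_{k<i\leqslant k'}r_is_i\Big)^2\ud\omega\,\leqslant\,4L\,r(I')\,\leqslant\,\frac4{e(I')}\,.
\]
The mean $e(I')^{-1}\sum_{k\in I'}e_k\phi_k=e(I')^{-1}(s_a-s_{b'+1})$ has $\omega$-norm $e(I')^{-1/2}$. Therefore $\|\phi_k\|_*\leqslant3\,e(I')^{-1/2}$ for all $k\in I'$. Multiplying by $e_k$ and summing, we obtain the second bound.

By \eqref{eq:twobounds}, the function $\sup_{N\in I}|\mathcal Ts_N|\leqslant|\mathcal Ts_a|+\sum_{a\leqslant k<b}|\mathcal T(s_k-s_{k+1})|$ has norm at most $5\,e(I)^{1/2}$. It remains to square and to sum over $I$.
\end{proof}

The following two lemmas describe the effect of adding to $\omega$ a mass located far away. The first one concerns the step at which this mass becomes visible. For $p\in\PP_n$, let $\gamma(p)$ be the coefficient of $\lambda^n$.

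\begin{lemma}\label{lem:penalty}
Let $n\geqslant1$, $B\geqslant0$, $w:=E_{n-1}-E_n$, and $\gamma_n:=\gamma(s_n)$. The minimiser of $\int p^2\,\ud\omega+B\gamma(p)^2$ over $\PP_n^{(1)}$ is
\[
 (1-t)s_{n-1}+ts_n\,,\qquad t\,=\,\frac w{w+B\gamma_n^2}\,.
\]
\end{lemma}

\begin{proof}
Any $p\in\PP_n^{(1)}$ can be written as $(1-t)s_{n-1}+ts_n+\tilde p$, with $t=\gamma(p)/\gamma_n$, $\tilde p\in\PP_{n-1}$, and $\tilde p(0)=0$. By \eqref{eq:repr} and \eqref{eq:pyth} the functional equals $E_n+(1-t)^2w+t^2B\gamma_n^2+\int\tilde p^2\,\ud\omega$.
\end{proof}

It is well known that large outlying eigenvalues merely delay CG (see, e.g., \cite{AL}). We need a more precise statement: every one of the old polynomials is visited again.

\begin{lemma}\label{lem:retention}
Let $\omega$ be supported in $[0,R]$, and fix $m\in\N_0$. Along a sequence $L\to\infty$, let $\zeta_L$ be positive measures on $[L,L^{9/8}]$ of mass at most one, and let $s_N^L$ be the minimal polynomials of $\omega+\zeta_L$. Then there are indices $N=N(L)$ such that $s_N^L\to s_m$ uniformly on $[0,R]$.
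\end{lemma}

\begin{proof}
Let $L$ be large. Call a polynomial $b$ \emph{admissible} if it is a (possibly empty) product of factors $1-\lambda/y$ with $y>L^{1/4}$, and if
\[
 \int s_m^2\,b^2\,\ud\zeta_L\,\leqslant\,1/L\,.
\]
On $[L,L^{9/8}]$ we have $|s_m|\leqslant C\lambda^m$ and $|1-\lambda L^{-9/8}|\leqslant\exp(-L^{-1/8})$. Hence the power of $1-\lambda L^{-9/8}$ with exponent $\lceil L^{1/6}\rceil$ is admissible. Choose an admissible $b$ of \emph{least} degree $k$, and set $N:=m+k=O(L^{1/6})$. Since $0\leqslant b\leqslant1$ on $[0,R]$, comparison with $s_mb$ gives
\begin{equation}\label{eq:compare}
 \int(s_N^L)^2\,\ud(\omega+\zeta_L)\,\leqslant\,E_m+1/L\,.
\end{equation}

Factorise $s_N^L=a\,\tilde b$, where $a(0)=\tilde b(0)=1$ and $a$ collects the zeroes that do not exceed $L^{1/4}$. On $[0,R]$ we have $1\geqslant\tilde b\geqslant1-NRL^{-1/4}$, so that $\tilde b\to1$ uniformly there.

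Suppose that $\deg a>m$. All zeroes of $a$, with at most one exception, lie in $(0,R]$. Hence on $[L,L^{9/8}]$
\[
 |a(\lambda)|\,\geqslant\,\Big(\frac\lambda{2R}\Big)^m\frac\lambda{2L^{1/4}}\,\geqslant\,c\,L^{3/4}\,|s_m(\lambda)|\,,
\]
with $c>0$ independent of $L$. By \eqref{eq:compare}, $\int s_m^2\tilde b^2\,\ud\zeta_L=O(L^{-3/2})$. For large $L$ the polynomial $\tilde b$ is then admissible and of degree less than $k$, which is impossible.

Thus $a\in\PP_m^{(1)}$, and \eqref{eq:compare} gives $\int a^2\,\ud\omega\leqslant E_m+o(1)$. By \eqref{eq:pyth}, $a\to s_m$ in $L^2(\omega)$, and hence in the finite-dimensional space $\PP_m$.
\end{proof}

We now construct the perturbations. Those for Theorem \ref{thm:capacity} are peaked on periodic arrays of small balls. The radius has the critical size that appears in the homogenisation of perforated domains \cite{CiMu}.

\begin{lemma}\label{lem:array}
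Let $0<\alpha\leqslant d/2$ and $T>0$. For all large integers $q$ there are numbers $L_q\to\infty$, smooth periodic functions $\Theta_q\geqslant0$, and real trigonometric polynomials $Z_q$ whose Fourier coefficients are non-negative and sum to one, with the following properties.
\begin{itemize}
\item[(i)] $Z_q\geqslant\frac12$ on $\supp\Theta_q$.
\item[(ii)] If $\psi$ is a Schwartz function with $\widehat\psi$ supported in the unit ball, then $\mu_{\psi Z_q}$ is supported in $[L_q,L_q^{9/8}]$ and $\|A^{\alpha/2}(\psi Z_q)\|^2\to\|\psi\|^2/T$.
\item[(iii)] If $\psi\in C_c^\infty(\R^d)$, then $\psi(\Theta_q-1)\to0$ weakly in $H^{-\alpha}$, and
\[
 \limsup_{q\to\infty}\|\psi(\Theta_q-1)\|_{-\alpha}^2\,\leqslant\,C_0\,T\,\|\psi\|^2\,,\qquad C_0=C_0(d,\alpha)\,.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Define $P=P(q)$ by $P^{d-2\alpha}=c_0Tq^d$ if $\alpha<d/2$, and by $\log P=c_0Tq^d$ if $\alpha=d/2$. In both cases $P/q\to\infty$. Let
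\[
 \Gamma_q:=\{k\in q\Z^d\,|\,P^{9/10}\leqslant|k|\leqslant P\}\,,\qquad T_q:=\sum_{k\in\Gamma_q}|k|^{-2\alpha}\,.
\]
Comparison with an integral shows that $T_q$ is asymptotic to a positive multiple of $q^{-d}P^{d-2\alpha}$, respectively of $q^{-d}\log P$. We can thus fix $c_0=c_0(d,\alpha)$ so that $T_q\to T$.

Fix also a smooth $\varphi\geqslant0$ with support in the unit ball and integral one, and write $\widehat\varphi(p)=\int\varphi(x)e^{-ip\cdot x}\,\ud x$. Set
\[
 Z_q(x):=\frac1{T_q}\sum_{k\in\Gamma_q}|k|^{-2\alpha}e^{ik\cdot x}\,,\qquad\Theta_q(x):=\sum_{k\in q\Z^d}\widehat\varphi(k/P)\,e^{ik\cdot x}\,.
\]
By Poisson summation, $\Theta_q$ is non-negative and is supported within distance $1/P$ of the lattice $\frac{2\pi}q\Z^d$. At such points $Z_q\geqslant\cos1>\frac12$, which is (i).

In (ii), the functions $\psi e^{ik\cdot x}$, $k\in\Gamma_q$, have disjoint Fourier supports, on which $|p|^2+\kappa=(1+o(1))|k|^2$ uniformly in $k$. Hence $\|A^{\alpha/2}(\psi Z_q)\|^2=(1+o(1))\|\psi\|^2/T_q$, and one can take $L_q=\frac12P^{9/5}$.

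For (iii), let $S_q:=\sum_{k\in q\Z^d\setminus\{0\}}|\widehat\varphi(k/P)|^2|k|^{-2\alpha}$. As $\widehat\varphi$ decays rapidly, the same comparison with an integral gives $\limsup S_q\leqslant C_0T$. If $\psi$ is a Schwartz function with $\widehat\psi$ compactly supported, disjointness of the Fourier supports gives
\[
 \|\psi(\Theta_q-1)\|_{-\alpha}^2\,=\,(1+o(1))\,S_q\,\|\psi\|^2\,.
\]
For an arbitrary Schwartz function $\psi$, the Cauchy--Schwarz and Peetre inequalities give
\[
 \|\psi(\Theta_q-1)\|_{-\alpha}^2\,\leqslant\,C\,S_q\,\Big(\sup_p\sum_{k\in\Z^d}|\widehat\psi(p-k)|\Big)\int(1+|p|)^{2\alpha}|\widehat\psi(p)|\,\ud p\,.
\]
The bound in (iii) now follows by density. Weak convergence follows from this bound, since $\Theta_q\to1$ in the sense of distributions.
\end{proof}

For Theorem \ref{thm:everywhere} we need a finite model in which the errors are large at all points. The logarithm behind it is that of the conjugate Fej\'er kernel, as in the Hilbert matrix proof of Menshov's theorem \cite{KS}.

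\begin{lemma}\label{lem:model}
For every $M>0$ there are $\ell\in\N$, distinct $y_1,\dots,y_\ell>0$, weights $c_j>0$ with $\sum c_j^2\leqslant1$, and real $\vartheta_j$ with the following property. For $0\leqslant k<\ell$, let $\pi_k$ minimise $\sum_jc_j^2\,p(y_j^2)^2$ over $p\in\PP_k^{(1)}$, and set
\[
 W_k(x)\,:=\,\sum_{j=1}^\ell c_j\,\pi_k(y_j^2)\cos\big(y_j(x+\vartheta_j)\big)\,.
\]
Then $\max_{0\leqslant k<\ell}|W_k(x)|\geqslant M$ for every $x\in\R$.
\end{lemma}

\begin{proof}
\emph{The parameters.} Let $\Sigma:=[-\frac\pi4,\frac\pi4]+\pi\Z$, and for $H\in\N$ let
\[
 Q_H(\tau)\,:=\,\sum_{j=1}^H\Big(1-\frac{2j-1}{2H}\Big)\frac{\cos^2((2j-1)\tau)}{2(2j-1)}\,.
\]
These functions are continuous and $\pi$-periodic, and they increase with $H$. They tend to $+\infty$ at each $\tau\in\Sigma$: this is clear on $\pi\Z$, and elsewhere on $\Sigma$ the series $\sum_j\cos(2(2j-1)\tau)/(2j-1)$ converges. By Dini's argument the divergence is uniform on $\Sigma$. Choose $I<J$ such that
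\[
 Q_I\geqslant2M\,,\qquad Q_J\geqslant2M+I\qquad\text{on }\Sigma\,.
\]
Put $\vartheta_j:=0$ for $j\leqslant I$ and $\vartheta_j:=\pi/2$ for $j>I$.

From now on $J$ is fixed and $\ell$ is large. Let $y(\theta):=\frac{4\ell}\pi\sin\frac\theta2$ and $\theta_j:=\frac{(2j-1)\pi}{2\ell}$. Define
\[
 y_j:=2j-1\quad(j\leqslant J)\,,\qquad y_j:=y(\theta_j)\quad(J<j\leqslant\ell)\,,\qquad c_j:=\frac1{2y_j}\,.
\]
The $y_j$ are distinct and $y_j\geqslant\frac2\pi(2j-1)$, whence $\sum c_j^2\leqslant\pi^4/128<1$. We have $y_j=y(\theta_j')$, where $\theta_j'=\theta_j+O(\ell^{-3})$ for $j\leqslant J$ and $\theta_j'=\theta_j$ for $j>J$.

\emph{The polynomials.} The substitution $\lambda=y(\theta)^2$ identifies $\PP_k$ with the cosine polynomials of degree at most $k$. On $\PP_{\ell-1}$ consider the scalar products
\[
 (p,\tilde p)_0:=\frac1\ell\sum_jp(\theta_j)\tilde p(\theta_j)\,,\qquad(p,\tilde p):=\frac1\ell\sum_jp(\theta_j')\tilde p(\theta_j')\,.
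\]
The functions $C_0=1$ and $C_k=\sqrt2\cos k\theta$ are orthonormal for the first one. In particular $\|p\|_\infty\leqslant\sqrt{2\ell}\,\|p\|_0$, and Bernstein's inequality gives
\[
 |(p,\tilde p)-(p,\tilde p)_0|\,\leqslant\,\frac J\ell\cdot O(\ell^{-3})\cdot4\ell^2\,\|p\|_0\|\tilde p\|_0\,=\,O(\ell^{-2})\,\|p\|_0\|\tilde p\|_0\,.
\]
So, for the second scalar product, $C_k$ has norm $1+O(\ell^{-2})$ and its projection onto $\PP_{k-1}$ has norm $O(\ell^{-2})$. The orthonormal polynomials $\widetilde C_k$ of the second scalar product therefore satisfy $\|\widetilde C_k-C_k\|_\infty=O(\ell^{-3/2})$, uniformly in $k<\ell$. Since $c_j^2y_j^2$ does not depend on $j$, we have $\pi_k=\widetilde C_k/\widetilde C_k(0)$.

\emph{Averages of the $W_k$.} For $H\in\{I,J\}$ and $\tau\in\R$, let
\[
 m_j\,:=\,\Big(1-\frac{2j-1}{2H}\Big)_{\!+}\cos((2j-1)\tau)\,,\qquad\Phi(t)\,:=\,\sum_jm_j\cos((2j-1)t)\,.
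\]
With the Fej\'er kernel $F(t)=1+2\sum_{i\geqslant1}(1-\frac i{2H})_+\cos it$, one has
\[
 \Phi(t)\,=\,\frac18\sum_\pm\big(F(t\pm\tau)-F(t\pm\tau+\pi)\big)\,.
\]
Hence $\int_0^{2\pi}|\Phi|\leqslant\pi$ and, by symmetry, $\int_0^{\pi/2}|\Phi|\leqslant\pi/4$. Expanding $(m_j)$ in the $\widetilde C_k$ we get $m_j=\sum_{k<\ell}\beta_k\pi_k(y_j^2)$ for all $j\leqslant\ell$, where
\[
 \beta_k\,=\,\frac{\widetilde C_k(0)}\ell\sum_{j\leqslant J}m_j\widetilde C_k(\theta_j')\,,\qquad|\beta_k|\,\leqslant\,\frac2\ell\Big|\Phi\Big(\frac{k\pi}{2\ell}\Big)\Big|+O(\ell^{-5/2})\,.
\]
Consequently $\sum_k|\beta_k|\leqslant\frac4\pi\int_0^{\pi/2}|\Phi|+o(1)\leqslant2$ for large $\ell$, uniformly in $\tau$. It follows that
\[
 2\max_k|W_k(x)|\,\geqslant\,\sum_k\beta_kW_k(x)\,=\,\sum_{j\leqslant H}m_jc_j\cos\big((2j-1)(x+\vartheta_j)\big)\,.
\]
If $x\in\Sigma$, take $H=I$ and $\tau=x$. The right-hand side is then $Q_I(x)\geqslant2M$. Otherwise $\tau:=x+\frac\pi2$ lies in $\Sigma$, and we take $H=J$. The right-hand side then differs from $Q_J(\tau)$ only in its first $I$ terms, and in each by at most one. It is again at least $2M$.
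\end{proof}

\section{Proofs of the main theorems and additional observations}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $j\geqslant0$ let $\Pi_j$ be the spectral projection of $A$ onto $(4^j,4^{j+1}]$, and set $M_j(x):=\sup_N|\Pi_jU_N^f(x)|$. The map $p\mapsto2^{j\alpha}\,\Pi_j\,p(A)A^{\sigma/2}f$ is a contraction from $L^2((4^j,4^{j+1}],\omega_f)$ to $L^2(\R^d)$. By \eqref{eq:poly} and Proposition \ref{prop:band},
\begin{equation}\label{eq:Mj}
 \|M_j\|\,\leqslant\,5\cdot2^{-j\alpha}\,\|A^{\xi/2}f\|\,.
\end{equation}
For fixed $J$, the part of $U_N^f$ with spectrum in $[0,4^J]$ is band-limited and tends to zero in $L^2$, hence uniformly. As $U_N^f$ has an integrable Fourier transform, we conclude that
\begin{equation}\label{eq:tail}
 |U_N^f(x)|\,\leqslant\,o(1)+\sum_{j\geqslant J}M_j(x)\qquad(N\to\infty)\,,
\end{equation}
with $o(1)$ uniform in $x$. In particular $\sum_jM_j=+\infty$ on $D(f)$.

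Let $K_j(x):=2^{jd}(1+|2^jx|^2)^{-(d+1)/2}$, so that $\widehat K_j(p)=c\,e^{-2^{-j}|p|}$. The function $\Pi_jU_N^f$ is reproduced by convolution with a fixed Schwartz function dilated to the scale $2^{-j}$. Hence $M_j\leqslant C\,K_j*M_j$ at every point. This gives $\|M_j\|_\infty\leqslant C2^{j(d/2-\alpha)}$, which with \eqref{eq:tail} settles the case $\alpha>d/2$. It also gives, for every finite positive measure $\eta$,
\begin{equation}\label{eq:dual}
 \int M_j\,\ud\eta\,\leqslant\,C\,\|M_j\|\,\|K_j*\eta\|\,\leqslant\,C\,2^{-j\alpha}\|K_j*\eta\|\,.
\end{equation}

If $\eta\in H^{-\beta}$ with $\beta<\alpha$, then $\|K_j*\eta\|\leqslant C2^{j\beta}\|\eta\|_{-\beta}$. So \eqref{eq:dual} is summable in $j$, and $\eta(D(f))=0$. This proves (i).

Suppose that $\Lambda^h(D(f))>0$. By Frostman's lemma \cite[Chapter II]{Carleson}, the Borel set $D(f)$ carries a non-zero finite measure $\eta$ that gives mass at most $h(r)$ to each ball of small radius $r$. A ball of radius $2^{i-j}$ is covered by $C2^{id}$ balls of radius $2^{-j}$. Therefore, for large $j$,
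\[
 \|K_j*\eta\|^2\,\leqslant\,C\,\|K_j*\eta\|_\infty\,\leqslant\,C\,2^{jd}\,h(2^{-j})\,\leqslant\,C\,4^{j\alpha}j^{-2-\varepsilon}\,.
\]
Again \eqref{eq:dual} is summable, and $\eta(D(f))=0$. This contradiction proves (ii).
\end{proof}

We turn to Theorem \ref{thm:capacity}, and assume $0<\alpha\leqslant d/2$. Fix $M>0$ and a non-zero, non-negative $\chi\in C_c^\infty(\R^d)$. Define
\begin{equation}\label{eq:I}
 \cI(f)\,:=\,\inf\big\{\|\eta-\chi\|_{-\alpha}^2\,\big|\,\eta\in C_c^\infty(O_M(f)),\ \eta\geqslant0\big\}\,.
\end{equation}
By Lemma \ref{lem:soft}, $\cI$ is upper semi-continuous on $H^\infty\setminus\{0\}$. The infimum does not change if we allow all non-negative $\eta\in L^2$ that vanish outside $O_M(f)$.

The key point is that $1/\cI$ (with $1/0:=+\infty$) can be raised by a fixed multiple of the energy lost in any one step, while the earlier energies are almost unaffected.

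\begin{proposition}\label{prop:insertion}
There is $c=c(d,\alpha,\chi,M)>0$ with the following property. For every $f\in\cB$ and $n\geqslant1$ there are $f_q\in\cB$ such that, as $q\to\infty$,
\begin{itemize}
\item[(i)] $f_q\to f$ in $H^{2n}$, and $E_k^{f_q}\to E_k^f$ for $k<n$;
\item[(ii)] $\liminf1/\cI(f_q)\geqslant1/\cI(f)+c\,(E_{n-1}^f-E_n^f)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $w$ and $\gamma_n$ be as in Lemma \ref{lem:penalty} for the measure $\omega_f$, which is supported in some interval $[0,R]$. Fix a real Schwartz function $\psi$, depending only on $\chi$, such that $\psi\geqslant1$ on $\supp\chi$ and $\widehat\psi$ is supported in the unit ball. Apply Lemma \ref{lem:array} with $T:=(16M)^2\|\psi\|^2/w$, and set
\[
 z_q\,:=\,16M\,\psi Z_q\,,\qquad f_q\,:=\,f+\gamma_n^{-1}A^{-n-\sigma/2}z_q\,.
\]
Then $\|A^{\alpha/2}z_q\|^2\to w$, and the $\widehat z_q$ are bounded in $L^1$. For large $q$ the two summands of $f_q$ have disjoint spectra, so that
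\[
 \omega_{f_q}\,=\,\omega_f+\zeta_q\,,\qquad\ud\zeta_q\,=\,\gamma_n^{-2}\lambda^{\alpha-2n}\,\ud\mu_{z_q}\,,\qquad\supp\zeta_q\subset[L_q,L_q^{9/8}]\,.
\]
The moments of $\zeta_q$ of order less than $2n$ tend to zero, and the moment of order $2n$ tends to $w/\gamma_n^2$. Moreover $\|f_q-f\|_{H^{2n}}=O(L_q^{-\xi/2})$. This proves (i).

\emph{The new peaks.} On $\PP_n$, the form $\int p^2\,\ud\omega_{f_q}$ converges to $\int p^2\,\ud\omega_f+w\gamma_n^{-2}\gamma(p)^2$. By Lemma \ref{lem:penalty}, $s_n^{f_q}\to\frac12(s_{n-1}^f+s_n^f)$. In particular $\gamma_n^{-1}\lambda^{-n}s_n^{f_q}(\lambda)\to\frac12$ uniformly on $[L_q,+\infty)$. Estimating Fourier transforms in $L^1$, we find that uniformly on $\R^d$
\begin{equation}\label{eq:peaks}
 U_n^{f_q}\,=\,v+\tfrac12z_q+o(1)\,,\qquad v\,:=\,\tfrac12(U_{n-1}^f+U_n^f)\,.
\end{equation}
By a partition of unity, write $\chi=\chi'+\chi''$ with non-negative $\chi',\chi''\in C_c^\infty$ such that
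\[
 \supp\chi'\subset\{|v|>M\}\subset O_M(f)\,,\qquad\supp\chi''\subset\{|v|<2M\}\,.
\]
On $\supp(\chi''\Theta_q)$ we have $\frac12z_q\geqslant4M$ by Lemma \ref{lem:array}(i). Thus \eqref{eq:peaks} gives
\begin{equation}\label{eq:new}
 \supp(\chi''\Theta_q)\,\subset\,O_M(f_q)\qquad\text{for large }q\,.
\end{equation}

\emph{The old peaks.} For each $m$, Lemma \ref{lem:retention} provides indices $N=N(m,q)$ such that
\[
 \|U_N^{f_q}-U_m^f\|\,\leqslant\,\sup_{[0,R]}|s_N^{f_q}-s_m^f|\;\|A^{\sigma/2}f\|+L_q^{-\alpha/2}\big(E_0^{f_q}\big)^{1/2}\,\longrightarrow\,0\,.
\]
If $K\subset O_M(f)$ is compact, then $\min_K\max_{m\leqslant m_0}|U_m^f|>M$ for some $m_0$. By Chebyshev's inequality,
\begin{equation}\label{eq:old}
 \text{the Lebesgue measure of }K\setminus O_M(f_q)\text{ tends to zero.}
\end{equation}

\emph{Conclusion.} Let $\eta$ be as in \eqref{eq:I}, and let $0\leqslant t\leqslant1$. By \eqref{eq:new}, the function
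\[
 \eta_q\,:=\,\big((1-t)\eta+t\chi'\big)\mathbf 1_{O_M(f_q)}+t\,\chi''\Theta_q
\]
is a competitor for $\cI(f_q)$. By \eqref{eq:old},
\[
 \eta_q-\chi\,=\,(1-t)(\eta-\chi)+t\,\chi''(\Theta_q-1)+o(1)\qquad\text{in }H^{-\alpha}\,.
\]
By Lemma \ref{lem:array}(iii), the first two terms are asymptotically orthogonal. Taking the infimum over $\eta$, we obtain
\[
 \limsup\cI(f_q)\,\leqslant\,(1-t)^2\,\cI(f)+\frac{t^2}{c\,w}\,,\qquad\frac1c\,:=\,C_0(16M)^2\|\psi\|^2\|\chi\|^2\,.
\]
The minimum over $t$ of the right-hand side is $(1/\cI(f)+cw)^{-1}$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
We first show that $\cI$ takes arbitrarily small values in every neighbourhood of a given $f_*\in\cB$. Let $m\in\N$ and $\varepsilon>0$. Put $\delta:=\frac12E_m^{f_*}>0$ and
\[
 \mathcal V\,:=\,\{f\in\cB\,|\,\|f-f_*\|_{H^{2m}}<\varepsilon,\ E_m^f>\delta\}\,.
\]
Suppose that $S:=\sup_{\mathcal V}1/\cI$ is finite, and pick $f\in\mathcal V$ with $1/\cI(f)>S-c\delta/2$. As $\omega_f$ is supported in some $[0,R]$ and has no atom at zero, comparison with $(1-\lambda/R)^N$ shows that $E_N^f\to0$. Choose $N_0>m$ with $E_m^f-E_{N_0}^f>\delta$.

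Apply Proposition \ref{prop:insertion} successively with $n=N_0,N_0-1,\dots,m+1$, each time to the function just obtained, and with $q$ large. By (i), we remain in $\mathcal V$, and the energy losses of the steps not yet used change as little as we wish. By (ii), the total increase of $1/\cI$ is at least $c\,(E_m^f-E_{N_0}^f)$, up to an arbitrarily small error. The final function thus has $1/\cI>S$, a contradiction.

Hence the open sets $\{\cI<\varepsilon\}$ are dense in $H^\infty$. Let $M$ run over $\N$, and let $\chi$ run over a countable family that is $L^2$-dense among the non-negative test functions. By Baire's theorem and Lemma \ref{lem:soft}, a generic $f$ is quasi-analytic and has the following property:
\begin{itemize}
\item[($*$)] for every $M\in\N$, each non-negative test function is an $H^{-\alpha}$-limit of non-negative functions in $C_c^\infty(O_M(f))$.
\end{itemize}

It remains to deduce \eqref{eq:full} from ($*$). The argument is a capacitary version of the large intersection property of Falconer \cite{Falconer}. Let $G$ be open, let $\chi_0\in C_c^\infty(G)$ be non-negative and non-zero, and let $\varepsilon>0$. Choose an open $G_0\Subset G$ containing $\supp\chi_0$.

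Suppose that a non-negative $\chi_{M-1}\in C_c^\infty(G_{M-1})$ is given. Approximate it by means of ($*$), and multiply the approximants by a fixed non-negative cut-off in $C_c^\infty(G_{M-1})$ that equals one on $\supp\chi_{M-1}$. Such a multiplication is bounded on $H^{-\alpha}$. We obtain a non-negative $\chi_M\in C_c^\infty(G_{M-1}\cap O_M(f))$ with $\|\chi_M-\chi_{M-1}\|_{-\alpha}<2^{-M}\varepsilon$. Then choose an open $G_M\Subset G_{M-1}\cap O_M(f)$ containing $\supp\chi_M$.

The $\chi_M$ converge in $H^{-\alpha}$ to a positive measure $\eta$ with $\|\eta-\chi_0\|_{-\alpha}\leqslant\varepsilon$. Its support lies in the compact set $\bigcap_M\overline{G_M}\subset G\cap D_\infty(f)$. Pairing with a test function equal to one on $\overline{G_0}$, we see that its mass is $\int\chi_0+O(\varepsilon)$. Letting $\varepsilon\to0$ in \eqref{eq:cap} gives
\[
 \Capa_\alpha(G\cap D_\infty(f))\,\geqslant\,\frac{(\int\chi_0)^2}{\|\chi_0\|_{-\alpha}^2}\,.
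\]
By mollification, the supremum of the right-hand side over $\chi_0$ is $\Capa_\alpha(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:everywhere}]
Let $K$ be a closed ball, and let $M>0$. By Lemma \ref{lem:soft} and Baire's theorem, it suffices to show that any $f\in\cB$ can be approximated in $H^{2n-1}$, for any $n\geqslant1$, by functions $f_P\in\cB$ with $K\subset O_M(f_P)$.

Let $w$ and $\gamma_n$ be as in Lemma \ref{lem:penalty} for $\omega_f$, and put $t_*:=w/(w+\gamma_n^2)$. Take a real Schwartz function $\psi$ with $\widehat\psi$ compactly supported, $\|\psi\|^2=2$, and $\psi>0$ on $K$. Choose $M'$ so large that
\begin{equation}\label{eq:Mprime}
 t_*|\gamma_n|\,M'\min_K\psi\,>\,M+\|U_{n-1}^f\|_\infty+\|U_n^f\|_\infty\,.
\end{equation}
Apply Lemma \ref{lem:model} with $M'$, and set, for large $P$,
\[
 z_P(x)\,:=\,\psi(x)\,W_0(Px_1)\,,\qquad f_P\,:=\,f+A^{-n-\xi/2}z_P\,.
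\]
The measure $\mu_{z_P}$ consists of $\ell$ pieces. The $j$-th piece has mass $c_j^2$, and on its support $\lambda/P^2=y_j^2+O(P^{-1})$. Hence $f_P\to f$ in $H^{2n-1}$, and $\ud\omega_{f_P}=\ud\omega_f+\lambda^{-2n}\ud\mu_{z_P}$.

Fix $0\leqslant k<\ell$. Each $p\in\PP_{n+k}$ can be written uniquely as
\[
 p(\lambda)\,=\,a(\lambda)+\lambda^nb(\lambda/P^2)\,,\qquad a\in\PP_n\,,\quad b\in\PP_k\,,\quad b(0)=0\,,
\]
and $p(0)=a(0)$. In the variables $(a,b)$, the form $\int p^2\,\ud\omega_{f_P}$ converges as $P\to\infty$ to the positive definite form
\[
 \int a^2\,\ud\omega_f+\sum_jc_j^2\big(\gamma(a)+b(y_j^2)\big)^2\,.
\]
For given $a$, the best $b$ is determined by $\gamma(a)+b=\gamma(a)\pi_k$. The sum then equals $B_k\gamma(a)^2$, where $B_k:=\sum_jc_j^2\pi_k(y_j^2)^2\leqslant1$. By Lemma \ref{lem:penalty}, the best $a\in\PP_n^{(1)}$ is $(1-t_k)s_{n-1}^f+t_ks_n^f$, with $t_*\leqslant t_k\leqslant1$.

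Consequently $s_{n+k}^{f_P}$ converges to this $a$ uniformly on $\supp\omega_f$. Moreover, $\lambda^{-n}s_{n+k}^{f_P}(\lambda)$ converges to $t_k\gamma_n\pi_k(y_j^2)$ uniformly on the $j$-th piece of $\mu_{z_P}$. The Fourier transforms of $A^{\xi/2}f$ and of $z_P$ are bounded in $L^1$. Hence, uniformly in $x$,
\[
 U_{n+k}^{f_P}(x)\,=\,(1-t_k)U_{n-1}^f(x)+t_kU_n^f(x)+t_k\gamma_n\psi(x)\,W_k(Px_1)+o(1)\,.
\]
For each $x\in K$ there is $k<\ell$ with $|W_k(Px_1)|\geqslant M'$. By \eqref{eq:Mprime}, $K\subset O_M(f_P)$ for large $P$.
\end{proof}

We close with three observations.

\begin{remark}
Estimate \eqref{eq:Mj} says that the sequence $(2^{j\alpha}\|M_j\|)_j$ is bounded. For the generic $f$ of Theorem \ref{thm:capacity} it is not square-summable. Indeed $\sum_{j\geqslant0}4^{-j\alpha}\|K_j*\eta\|^2\leqslant C\|\eta\|_{-\alpha}^2$, so that square-summability, together with the first inequality in \eqref{eq:dual}, would force $\Capa_\alpha(D(f))=0$. This makes precise the statement in the Introduction that the same energy is used again at infinitely many frequencies.
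\end{remark}

\begin{remark}\label{rem:analytic}
In Theorem \ref{thm:everywhere}, quasi-analyticity cannot in general be improved to analyticity. Let $\kappa=1$ and $\xi=0$, and let $f$ be analytic for $A$. Then $f\in\mathcal D(e^{2cA})$ for some $c\in(0,1]$. Consider $p_N(\lambda):=\prod_{k=1}^N(1-z/k)$, where $z:=c\lambda\geqslant c$ on the spectrum. The factors with $k<z$ contribute at most $e^z$ in modulus, and each of the others lies in $[0,e^{-c/k}]$. Hence
\[
 |p_N(\lambda)|\,\leqslant\,e^z\Big(\frac{z+1}N\Big)^c\,\leqslant\,e^{2c\lambda}N^{-c}\,,
\]
and $E_N^f=O(N^{-2c})$. Now $U_N^f$ is the tail of the orthogonal series $\sum_k(U_k^f-U_{k+1}^f)$, and $\sum_{k\geqslant1}(E_k^f-E_{k+1}^f)\log^2k<+\infty$. This condition is the hypothesis of the Rademacher--Menshov theorem \cite{KS}, which gives $f^{[N]}\to f$ almost everywhere.
\end{remark}

\begin{remark}
For $0<\alpha\leqslant d/2$, Theorems \ref{thm:upper} and \ref{thm:capacity} determine the largest possible dimension of $D(f)$ among data for which $\|U_N^f\|\to0$. They also show that $\Capa_\beta(D(f))$ vanishes for all such data exactly when $\beta<\alpha$. They do not characterise the individual sets that can occur, and we do not know whether the power of the logarithm in Theorem \ref{thm:upper}(ii) is optimal.
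\end{remark}

\end{document}
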